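# The price of semi-definite relaxation in static analysis, counted in templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the template domain of Adjé, Gaubert and Goubault, the abstract semantic functional is replaced by its Lagrangian (Shor) relaxation. We ask whether the boundedness proofs lost in this way can be recovered by adding templates, for programs with linear assignments and non-deterministic two-way branching. In general they cannot. We give a loop in four variables which three convex quadratic templates prove bounded under the exact functional, and which no finite set of polynomial templates, of any degree, proves bounded under the relaxation with scalar multipliers.

Suppose now that $m\ge3$ positive semi-definite quadratic forms define a bounded exact invariant whose bounds are contracted by $1-\epsilon$ at each assignment. Then $O(m\,2^{(\ln\Gamma_m)/\epsilon})$ templates per control point suffice, where $\Gamma_m$ is the worst-case ratio of a single Shor relaxation and $\Gamma_3=3/2$. For fixed $m$ and $\epsilon\to0$, we show that this exponent is optimal for convex quadratic templates, and optimal within a factor two for arbitrary quadratic templates. The lower bounds hold for programs with $O(1/\epsilon)$ variables and polynomially many control points.

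## 1. Introduction

We compare the two functionals which Adjé, Gaubert and Goubault [AGG12] attach to a program and to a finite set $P$ of non-linear templates. An abstract value is a list of bounds $p(x)\le v(p)$, $p\in P$. The best abstract functional $F^\sharp$ involves non-convex optimization, so the analysis uses its Lagrangian relaxation $F^{\mathcal R}\ge F^\sharp$. For quadratic templates this is Shor's semi-definite relaxation, and its multipliers are the policies of policy iteration.

Since the user chooses $P$, one may hope to make up for the relaxation with a few more templates. This leads to the following question.

> If $m$ templates prove a program bounded under $F^\sharp$, how many are needed under $F^{\mathcal R}$?

Consider the program of Figure 1. The complex variables $a$ and $b$ are two undamped oscillators turning in opposite directions. At any time, the second may be emptied into the first.

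```
a = [-1,1] + i*[-1,1];   b = [-1,1] + i*[-1,1];
while (true) { [1]
  if (*) (a,b) = ( a*(3+4i)/5 , b*(3-4i)/5 );
  else   (a,b) = ( a+b , 0 );
}
```
*Figure 1. A loop in four real variables. The symbol `*` is a non-deterministic choice.*

With $\omega=e^{2i\pi/3}$, the three convex quadratic inequalities

$$|a+2\omega^j\,\bar b|^2\le 18,\qquad j=0,1,2, \tag{1}$$

form a bounded inductive invariant. We shall see that the relaxed analysis cannot bound this loop, whatever polynomial templates it is given.

**Contributions of the paper.** Section 2 describes the inequalities which the relaxation can derive. In Section 3 we prove the claim about Figure 1 (Theorem 3.1). No such example exists with two positive semi-definite forms in place of three.

Section 4 treats programs whose exact invariant consists of $m$ positive semi-definite forms and has a stability margin $\epsilon>0$. Unrolling the program to depth $(\ln\Gamma_m)/\epsilon$ then repairs the relaxation (Theorem 4.2). Our main result, Theorem 4.3, shows that in the worst case no choice of convex quadratic templates improves the resulting exponent, and that non-convex quadratic templates can at best halve it. For instance, the worst-case price of three exact templates is
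$$2^{(\ln(3/2)+o(1))/\epsilon}$$
convex quadratic templates per control point. The programs of Theorem 4.3 have real coefficients and are obtained by the probabilistic method.

The lower bounds concern all postfixpoints of $F^{\mathcal R}$, so they do not depend on the algorithm used to find one.

**Related work.** Linear templates were introduced in [SSM05]. For linear assignments they have no relaxation gap. Gawlitza and Seidl [GS12] compute the least fixpoint of a relaxed functional for given quadratic templates. Adjé, Garoche and Magron [AGM15] extend the relaxation to polynomial templates, keeping the template multipliers scalar so that policy iteration still applies. The loss in a single Shor relaxation was bounded by Nemirovski, Roos and Terlaky [NRT99].

For homogeneous convex templates, relaxed invariants correspond to the max-of-quadratics certificates of switched systems. Certificates indexed by words are classical in that field, with guarantees depending on the dimension [AJPR14]. Theorem 4.2 is the same idea combined with the ratio of [NRT99].

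The closest lower bounds are those of Ahmadi and Jungers [AJ16], see also [MCS22]. They show that stable switched systems may need Lyapunov functions with arbitrarily many pieces. In their examples a simple Lyapunov function does not exist. In ours it exists and may have only three pieces, so the whole cost is due to the relaxation. We know of no earlier unbounded separation between the exact and relaxed numbers of templates.

Irrational rotations are a standard obstruction to finitely described invariants, see e.g. [FLO+19]. The construction of Section 4 borrows two ideas from quantum information: purification, and the randomizing maps of Hayden, Leung, Shor and Winter [HLSW04].

## 2. Exact and relaxed invariants

### 2.1. Programs and functionals

**Definition 2.1.** A *program* has $d$ real variables, control points $1,\dots,n$, and arcs $(i,T,j)$. Such an arc leads from $i$ to $j$ and performs $x=Tx$, where $T$ is a real $d\times d$ matrix. At most two arcs leave each control point, and the choice between them is non-deterministic. Execution starts at control point 1 with $x\in[-1,1]^d$.

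We write $T_\pi$ for the composition of the assignments along a path $\pi$. *Templates* are polynomials on $\mathbb R^d$. A *quadratic template* has the form $p(x)=x^\top A_px+b_p^\top x$ with $A_p$ symmetric. It is convex if $A_p\succeq0$, which includes the linear case.

Let $P$ be a finite set of templates and let $u:P\to\mathbb R\cup\{\pm\infty\}$. Following [AGG12], we set $u^\star=\{x\mid q(x)\le u(q)\ \forall q\in P\}$ and

$$\big(F^\sharp_T(u)\big)(p)=\sup_{x\in u^\star}p(Tx),$$

$$\big(F^{\mathcal R}_T(u)\big)(p)=\inf_{\lambda:P\to\mathbb R_+}\ \sup_{x\in\mathbb R^d}\ p(Tx)+\sum_{q\in P}\lambda(q)\big(u(q)-q(x)\big), \tag{2}$$

with $0\cdot\infty=0$. Weak duality gives $F_T^\sharp\le F_T^{\mathcal R}$. For quadratic templates, (2) is Shor's relaxation. In higher degree, the sum-of-squares relaxation of an assignment in [AGM15] is an upper bound on (2).

**Definition 2.2.** Let $F$ be $F^\sharp$ or $F^{\mathcal R}$. A vector $v=(v_1,\dots,v_n)$ is a *postfixpoint* of $F$ if $[-1,1]^d\subseteq v_1^\star$ and $F_T(v_i)\le v_j$ for every arc $(i,T,j)$. We say that $P$ *bounds the program under* $F$ if there is a postfixpoint with $v_1^\star$ bounded.

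For either functional, if $v$ is a postfixpoint then $v_i^\star$ contains all the values reachable at control point $i$.

### 2.2. The cone of consequences

Fix a bound $D$ on the degrees of the templates. Let $\mathcal K$ be the closed cone of polynomials of degree at most $D$ which are non-negative everywhere.

**Lemma 2.3.**

1. Let $f_1,\dots,f_N$ have degree at most $D$ and be non-negative on a common open ball. Then $C=\mathcal K+\sum_i\mathbb R_+f_i$ is closed and is generated by its extreme rays. Each extreme ray lies in $\mathcal K$ or is spanned by some $f_i$.
2. Suppose that $u^\star$ has non-empty interior, and put
$$C(u)=\mathcal K+\sum_{q:\,u(q)<\infty}\mathbb R_+\,\big(u(q)-q\big).$$
Then for $c\in\mathbb R$, we have $\big(F_T^{\mathcal R}(u)\big)(p)\le c$ if and only if $c-p\circ T\in C(u)$.

*Proof.* (1) The integral of $|f|$ over the ball is a norm on polynomials of degree at most $D$, and it is additive on $C$. Hence $C$ contains no line. Moreover, the summands of a convergent sequence in $C$ are bounded, and passing to a subsequence shows that $C$ is closed. A closed convex cone containing no line is generated by its extreme rays [Roc70, Th. 18.5]. If an element of an extreme ray is written as $\sigma+\sum\lambda_if_i$ with $\sigma\in\mathcal K$ and $\lambda_i\ge0$, then every summand lies on that ray. This gives the last assertion.

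(2) By definition, the inequality holds if and only if $c+\eta-p\circ T\in C(u)$ for every $\eta>0$. The cone $C(u)$ is closed by (1) and contains the positive constants. ∎

### 2.3. The gap of a single relaxation

We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices $X,Y$.

**Definition 2.4.** An *$m$-instance* consists of positive semi-definite matrices $P_1,\dots,P_m,Q$ of a common size such that $\sum_jP_j\succ0$ and
$$x^\top Qx\le\max_j x^\top P_jx\quad\text{for all }x.$$
Its *Shor value* is $\min\{\sum_j\lambda_j\mid\lambda\ge0,\ Q\preceq\sum_j\lambda_jP_j\}$. We denote by $\Gamma_m$ the supremum of the Shor values of all $m$-instances. An instance is *normalized* if $\operatorname{tr}P_j\le1$ for all $j$.

Thus $\Gamma_m$ is the worst ratio of Shor's bound to the true maximum of a convex quadratic form under $m$ centred convex quadratic constraints. It is non-decreasing in $m$, and $1\le\Gamma_m\le2\ln(2m^2)$ by [NRT99]. We need the following elementary facts.

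**Lemma 2.5.** The constant $\Gamma_m$ is the supremum of $\operatorname{tr}Q$ over normalized $m$-instances, and sizes $s$ with $s(s+1)/2\le m$ suffice. Moreover, $\Gamma_1=\Gamma_2=1$ and $\Gamma_3=3/2$.

*Proof.* By semi-definite duality, the Shor value is the maximum of $\langle Q,X\rangle$ over the compact set $\{X\succeq0\mid\langle P_j,X\rangle\le1\ \forall j\}$. For a normalized instance $X=I$ is feasible, so $\operatorname{tr}Q\le\Gamma_m$.

Conversely, the maximum is attained at an extreme point $X$, whose rank $s$ satisfies $s(s+1)/2\le m$ [Pat98]. Write $X=LL^\top$, where $L$ has $s$ independent columns. The matrices $L^\top P_jL$ and $L^\top QL$ form a normalized instance, and $\operatorname{tr}(L^\top QL)$ is the original Shor value. This proves the first assertion. Size $s=1$ forces $\operatorname{tr}Q\le1$, so $\Gamma_1=\Gamma_2=1$.

For $m=3$ it remains to consider $s=2$. Adding multiples of $I$, we may assume $\operatorname{tr}P_j=1$. For $x=(\cos t,\sin t)$ and $e=(\cos2t,\sin2t)$, we can write
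$$2x^\top P_jx=1+a_j\cdot e,\qquad 2x^\top Qx=\operatorname{tr}Q+a_0\cdot e,$$
with $|a_j|\le1$ for $j=1,2,3$. If $\operatorname{tr}Q>1$, the inequality of Definition 2.4 says that the triangle $a_1a_2a_3$ contains the disc of centre $a_0$ and radius $\operatorname{tr}Q-1$. By Euler's inequality, a triangle in the unit disc has inradius at most $1/2$. Hence $\operatorname{tr}Q\le3/2$. An inscribed equilateral triangle, with $Q=\frac34I$, gives equality. ∎

## 3. A loop which no polynomial templates bound after relaxation

**Theorem 3.1.** The program of Figure 1 is bounded under $F^\sharp$ by the three templates in (1). No finite set of polynomial templates bounds it under $F^{\mathcal R}$.

*Proof.* For $|\xi|=1$, put $R_\xi(a,b)=(\xi a,\bar\xi b)$. The program has one control point and two arcs, which carry $R_\zeta$, with $\zeta=(3+4i)/5$, and $E(a,b)=(a+b,0)$.

*The exact invariant.* Let $p_j=|a+2\omega^j\bar b|^2$. Each $p_j$ is unchanged by $R_\zeta$. If $a$ and $b$ are non-zero, then for some $j$ the angle between $a$ and $\omega^j\bar b$ is at most $\pi/3$. Projecting on the direction of $a$ gives
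$$\max_j|a+2\omega^j\bar b|\ge|a|+|b|,$$
and this also holds if $a$ or $b$ is zero. So the set (1) is bounded, and $p_l(E(a,b))=|a+b|^2\le\max_jp_j(a,b)$ for every $l$. On the initial box, $p_j\le(\sqrt2+2\sqrt2)^2=18$.

Now suppose that, for some finite set of polynomial templates, $v$ is a postfixpoint of $F^{\mathcal R}$ with $v^\star$ bounded. Let $C=C(v)$. By Lemma 2.3, $C$ is closed and is stable under $f\mapsto f\circ R_\zeta$ and $f\mapsto f\circ E$.

*Step 1: only rotation-invariant templates matter.* The number $\zeta$ is not an algebraic integer, hence not a root of unity. Its positive powers are therefore dense in the unit circle. It follows that every map $f\mapsto f\circ R_\xi$ is a linear automorphism of $C$.

These maps preserve $\mathcal K$, so they permute the extreme rays of $C$ which are not in $\mathcal K$. By Lemma 2.3 there are finitely many such rays, spanned say by $f_1,\dots,f_N$. The maps also preserve the maximum of $|f|$ on the Euclidean unit ball. Hence the orbit of each $f_i$ is finite. It is also connected, so $f_i\circ R_\xi=f_i$ for all $\xi$. We have
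$$C=\mathcal K+\sum_i\mathbb R_+f_i,\qquad v^\star=\{f_1\ge0,\dots,f_N\ge0\}.$$

*Step 2: an extreme constraint on the axis $b=0$.* For real $t$ put $g_i(t)=f_i(t,0)$. These polynomials are non-negative on $[-1,1]$. Since $v^\star$ is bounded, one of them is negative at arbitrarily large $t$, and so tends to $-\infty$ as $t\to+\infty$.

Let $C_0$ be the cone generated by the $g_i$ and the non-negative univariate polynomials of degree at most $D$. By Lemma 2.3(1), the polynomial just found is a finite sum of elements of extreme rays of $C_0$. One of these also tends to $-\infty$, so it is a positive multiple of some $g_i$. After renumbering, $g=g_1$ spans an extreme ray of $C_0$, and $g(t)\to-\infty$ as $t\to+\infty$.

*Step 3: the contradiction.* Rotation invariance gives $f_1(a,0)=g(|a|)$. Since $f_1\circ E\in C$, there is $f=\sum_i\lambda_if_i$, with $\lambda_i\ge0$, such that
$$f(a,b)\le f_1(a+b,0)=g(|a+b|)\quad\text{for all }a,b. \tag{3}$$
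In particular, $g=f(\cdot,0)+\sigma$ on the real line, with $\sigma\ge0$. Both summands belong to $C_0$, so $\sigma$ is a non-negative multiple of $g$. As $g$ takes negative values, $\sigma=0$. Thus $f(t,0)=g(t)$.

Let $t,\eta>0$. The rotation by $\xi=i$ sends $(t,-\eta)$ to $(it,i\eta)$, and $f$ is rotation-invariant. So (3) gives
$$f(t,\eta)+f(t,-\eta)\le2g(t+\eta).$$
As $\eta\to0$, the left side is $2g(t)+O(\eta^2)$ and the right side is $2g(t)+2\eta g'(t)+O(\eta^2)$. Hence $g'(t)\ge0$ for all $t>0$, which contradicts $g(t)\to-\infty$. ∎

**Remark 3.2.** In (2) the supremum over $x$ is computed exactly. Theorem 3.1 therefore also applies when this supremum is over-approximated by sums of squares. It does not cover polynomial multipliers $\lambda(q)$.

## 4. Programs with a stability margin

### 4.1. Unrolling and its optimality

**Definition 4.1.** Let $0\le\epsilon<1$. A program is *$(m,\epsilon)$-contracting* if there are a set $P$ of at most $m$ positive semi-definite quadratic forms with positive definite sum, and bounds $0<v_i(p)<\infty$, such that
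$$F_T^\sharp(v_i)\le(1-\epsilon)\,v_j\quad\text{for every arc }(i,T,j).$$

With $V_i=\max_{p\in P}p/v_i(p)$, the condition reads $V_j(Tx)\le(1-\epsilon)V_i(x)$ for all $x$. A large multiple of $v$ is then a postfixpoint, so $P$ bounds the program under $F^\sharp$.

**Theorem 4.2.** Consider an $(m,\epsilon)$-contracting program with $n$ control points. If $m\le2$, the same templates bound it under $F^{\mathcal R}$, even when $\epsilon=0$. If $m\ge3$ and $\epsilon>0$, it is bounded under $F^{\mathcal R}$ by at most
$$2nm\cdot2^{(\ln\Gamma_m)/\epsilon}$$
positive semi-definite quadratic forms.

*Proof.* For a path $\pi$ from $i$ to $j$ and $p\in P$, put $p_\pi=(p\circ T_\pi)/v_j(p)$. Then $p_\pi\le(1-\epsilon)^{|\pi|}V_i$. By Definition 2.4, there is $\lambda\ge0$ with
$$p_\pi\le\sum_{q\in P}\lambda(q)\,\frac{q}{v_i(q)},\qquad\sum_q\lambda(q)\le(1-\epsilon)^{|\pi|}\,\Gamma_m. \tag{4}$$
If $m\le2$, then $\Gamma_m=1$. Applying (4) to single arcs shows that a large multiple of $v$ is a postfixpoint of $F^{\mathcal R}$.

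Otherwise let $k=\lceil(\ln\Gamma_m)/\epsilon\rceil$, so that $(1-\epsilon)^k\Gamma_m\le1$. Take as templates all the $p_\pi$ with $0\le|\pi|<k$. There are fewer than $nm2^k$ of them. At control point $i$, give the bound $c$ to those which come from a path starting at $i$, and the bound $+\infty$ to the others. Choose $c>0$ large enough to accommodate the initial box. The empty paths make the sub-level sets bounded.

Consider an arc $(i,T,i')$ and a path $\pi$ from $i'$ with $|\pi|<k$. Then $p_\pi\circ T=p_{\pi'}$, where $\pi'$ starts at $i$ and has length $|\pi|+1$. If $|\pi'|<k$, put the multiplier 1 on $p_{\pi'}$ in (2). If $|\pi'|=k$, put the multipliers of (4) on the templates of the empty path at $i$. In both cases the value of (2) is at most $c$. ∎

**Theorem 4.3.** Fix $m\ge3$ and $0<\alpha<\ln\Gamma_m$. There is a constant $K$ such that, for every sufficiently small $\epsilon>0$, each of the following statements holds for some $(m,\epsilon)$-contracting program with at most $K/\epsilon$ variables and at most $\epsilon^{-K}$ control points.

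1. Every set of convex quadratic templates which bounds the program under $F^{\mathcal R}$ has more than $2^{\alpha/\epsilon}$ elements.
2. Every set of quadratic templates which bounds the program under $F^{\mathcal R}$ has more than $2^{\alpha/(2\epsilon)}$ elements.

The rest of this section proves Theorem 4.3. As in Figure 1, one branch of a loop performs rotations which preserve the exact templates. The other performs a singular assignment on which the relaxation loses a factor close to $\Gamma_m$. The connectedness argument of Section 3 is replaced by a pigeonhole argument.

### 4.2. From relaxed invariants to functions of matrices

We first remove the linear parts of the templates.

**Lemma 4.4.** Suppose that every control point is reachable from point 1 along invertible assignments, and that $M$ quadratic templates bound the program under $F^{\mathcal R}$. Then there are at most $M$ symmetric matrices $H_l$ such that the function
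$$\varphi(W)=\max\big(0,\ \max_l\langle H_l,W\rangle\big)$$
satisfies:

1. $\varphi(zz^\top)>0$ for every $z\ne0$;
2. $\varphi(T_\pi WT_\pi^\top)\le\varphi(W)$ for every $W\succeq0$ and every path $\pi$ from point 1 to itself.

If the templates are convex, the $H_l$ are positive semi-definite.

*Proof.* Let $v$ be a postfixpoint with $v_1^\star$ bounded. Each $v_i^\star$ contains a neighbourhood of $0$, so $v_i(p)\ge0$. If $v_i(p)=0$, the quadratic $p$ has a local maximum at $0$, so $-p\in\mathcal K$. Put $N_i=\{p/v_i(p)\mid0<v_i(p)<\infty\}$. Then $C(v_i)$ is generated by $\mathcal K$ and the polynomials $1-q$, $q\in N_i$.

Let $(i,T,j)$ be an arc and let $p\in N_j$. By Lemma 2.3(2), there is $\lambda\ge0$ with
$$p(Tx)-1\le\sum_{q\in N_i}\lambda_q\big(q(x)-1\big)\quad\text{for all }x. \tag{5}$$
Taking $x=0$ gives $\sum_q\lambda_q\le1$. For a quadratic template $q$, define
$$\tilde q(x,t)=x^\top A_qx+t\,b_q^\top x-t^2,\qquad H_q=A_q+\tfrac14b_qb_q^\top,$$
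so that $\max_{t\in\mathbb R}\tilde q(x,t)=x^\top H_qx$.

Replace $x$ by $x/t$ in (5) and multiply by $t^2$. This gives $\tilde p(Tx,t)\le\sum_q\lambda_q\tilde q(x,t)$ for $t\ne0$, and by continuity for all $t$. Maximizing over $t$, we obtain
$$T^\top H_pT\preceq\sum_q\lambda_qH_q.$$
So the functions $\varphi_i(W)=\max(0,\max_{q\in N_i}\langle H_q,W\rangle)$ satisfy $\varphi_j(TWT^\top)\le\varphi_i(W)$ for $W\succeq0$. Assertion 2 follows with $\varphi=\varphi_1$.

If $\varphi(zz^\top)=0$, then $q(z/t)\le1$ for all $q\in N_1$ and all $t\ne0$. Hence $v_1^\star$ contains $\mathbb Rz$, and so $z=0$. Finally, $A_q\succeq0$ implies $H_q\succeq0$. ∎

### 4.3. Construction of the programs

**Parameters.** Put $\kappa=1$ for the first statement of Theorem 4.3 and $\kappa=2$ for the second. The following data do not depend on $\epsilon$.

- By Lemma 2.5, choose a normalized $m$-instance $P_1,\dots,P_m,Q$ of size $s$ such that $\gamma=\operatorname{tr}Q$ satisfies $\ln\gamma>\alpha$.
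- Choose $\alpha'$ with $\alpha<\alpha'<\ln\gamma$, and a positive integer $L$ with $(1-1/L)\alpha'>\alpha$.
- Choose $\delta>0$ such that $\eta=(s+1)\delta$ satisfies
$$1/\gamma+\eta<e^{-\alpha'}. \tag{6}$$

Given $\epsilon$, let $h$ be the least power of two with $h\ge s^2$ and $h\ge2+384(\alpha'/\epsilon+6)/\delta^2$. Put
$$\theta=1-\epsilon,\qquad d=sh,\qquad r=d^2,\qquad\beta=L\lceil\log_2r\rceil,$$
$$\ell=\Big\lfloor\frac{\alpha'}{\kappa\epsilon\beta}\Big\rfloor,\qquad k=\ell\beta,\qquad k'=2\log_2h.$$
Then $d=O(1/\epsilon)$, and both $\beta$ and $k'$ are $O(\log(1/\epsilon))$. Hence
$$\kappa k\epsilon\to\alpha'\quad\text{and}\quad k'\epsilon\to0\qquad\text{as }\epsilon\to0. \tag{7}$$

**Variables and exact templates.** The state space is $\mathbb R^d=\mathbb R^s\otimes\mathbb R^h$. Write a state as $z=\sum_{c=1}^hx_c\otimes e_c$, with $x_c\in\mathbb R^s$. The exact templates are
$$p_j(z)=z^\top(P_j\otimes I_h)z=\sum_cx_c^\top P_jx_c,$$
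and we put $V=\max_jp_j$. For an orthogonal $h\times h$ matrix $g$, the matrix $\hat g=I_s\otimes g$ preserves every $p_j$.

View a $d\times d$ matrix $Y$ as an $s\times s$ array of $h\times h$ blocks. Let $\tau(Y)$ be the $s\times s$ matrix of the traces of these blocks, and put
$$\Phi(Y)=\tau(Y)\otimes I_h/h.$$
The map $\tau$ preserves the trace and positive semi-definiteness, and $\tau(\hat g^\top Y\hat g)=\tau(Y)$.

**The rotations.** Given matrices $g_{t,a}\in SO(h)$, for $1\le t\le\ell$ and $1\le a\le2^\beta$, associate with each of the $2^k$ words $w\in\{1,\dots,2^\beta\}^\ell$ the product $g_w=g_{\ell,w_\ell}\cdots g_{1,w_1}$.

Call a set $S$ of $r$ words *spread* if, at some position, its words have $r$ distinct letters. For such a set, put
$$\Phi_S(Y)=\frac1r\sum_{w\in S}\hat g_w^\top Y\hat g_w.$$

**Proposition 4.5.** The matrices $g_{t,a}$ can be chosen so that, for every spread set $S$ and every symmetric $Y$,
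$$\|\Phi_S(Y)-\Phi(Y)\|\le\delta\,\|Y\|,$$
both in the trace norm $\|\cdot\|_1$ and in the operator norm $\|\cdot\|_\infty$.

This is proved in the appendix. We fix such a choice.

**The singular assignment.** Since $h\ge s^2$, there are linear isometries $J_1,\dots,J_s:\mathbb R^s\to\mathbb R^h$ with mutually orthogonal ranges. Define
$$Bz=\sum_{a=1}^se_a\otimes J_aQ^{1/2}x_1.$$
Then $\tau\big((Bz)(Bz)^\top\big)=(x_1^\top Qx_1)\,I_s$, and therefore
$$p_j(Bz)=(\operatorname{tr}P_j)\,x_1^\top Qx_1\le\max_ix_1^\top P_ix_1\le V(z).$$
Thus $B$ does not increase $V$. On the other hand, summing over the vectors $z=e_a\otimes e_1$ shows that $W_0=I_s\otimes e_1e_1^\top$ satisfies
$$\tau(W_0)=I_s,\qquad\tau(BW_0B^\top)=\gamma I_s. \tag{8}$$

Let $\mathcal U$ be the set of the $h^2=2^{k'}$ tensor products of $\log_2h$ matrices taken among
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
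Averaging the conjugates of any $2\times2$ matrix $X$ by these four orthogonal matrices gives $\frac12(\operatorname{tr}X)I$. Taking tensor products, we get
$$\frac1{h^2}\sum_{U\in\mathcal U}\hat UY\hat U^\top=\Phi(Y). \tag{9}$$

**The control flow.** A *choice* among $2^e$ matrices is a complete binary tree of depth $e$ whose leaves are merged into the next control point. The arcs into the leaves carry the given matrices, and the other arcs carry the identity.

Two arcs carrying the identity leave control point 1:

- The first leads to $\ell$ consecutive choices, the $t$-th being among the $\hat g_{t,a}$. The last of these choices ends at point 1.
- The second leads to a choice among the matrices $\hat UB$, $U\in\mathcal U$, which also ends at point 1.

Finally, we multiply the matrix of every arc by $\sqrt\theta$.

Every arc now satisfies $V(Tz)\le\theta V(z)$, so the program is $(m,\epsilon)$-contracting. It has at most $\ell2^\beta+h^2\le\ell(2r)^L+h^2$ control points, which is polynomial in $1/\epsilon$. All singular arcs end at point 1, so the reachability hypothesis of Lemma 4.4 holds. One turn of the loop applies one of the matrices
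$$\theta^{(k+1)/2}\,\hat g_w\qquad\text{or}\qquad\theta^{(k'+1)/2}\,\hat UB. \tag{10}$$

**Example 4.6.** For $m=3$, take the optimal instance of Lemma 2.5. After a linear change of variables, the exact templates are $\sum_cx_c^2$, $\sum_cy_c^2$ and $\sum_c(x_c+y_c)^2$, in $2h$ scalar variables. The first two are those used in [AGG12] for coupled oscillators.

### 4.4. Proof of Theorem 4.3

Suppose that $M\le(2^\beta/r)^\ell$ quadratic templates, convex if $\kappa=1$, bound the program under $F^{\mathcal R}$. We derive a contradiction for small $\epsilon$. This suffices, because by (7) and the choice of $L$,
$$(2^\beta/r)^\ell\ge2^{(1-1/L)k}\ge2^{\alpha/(\kappa\epsilon)}$$
for small $\epsilon$.

Let $\varphi$ be given by Lemma 4.4. It is convex, positively homogeneous and non-negative. Put
$$\mathcal D=\{W\succeq0\mid\tau(W)=I_s\},\qquad\overline W=I_d/h,\qquad\mu=\max_{\mathcal D}\varphi.$$
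The set $\mathcal D$ is compact and stable under every $\Phi_S$. Each $W\in\mathcal D$ satisfies $\|W\|_1=s$ and $\Phi(W)=\overline W$. Also, $\mathcal D$ contains $zz^\top$ for $z=\sum_{a=1}^se_a\otimes e_a$, so $\mu>0$.

*Step 1: the singular branch makes $\varphi(\overline W)$ small.* Since $W_0\in\mathcal D$, Lemma 4.4 and (10) give
$$\theta^{k'+1}\,\varphi(\hat UBW_0B^\top\hat U^\top)\le\mu\quad\text{for all }U\in\mathcal U.$$
By (8) and (9), the average of these arguments is $\gamma\overline W$. Convexity yields
$$\varphi(\overline W)\le\theta^{-(k'+1)}\mu/\gamma. \tag{11}$$

*Step 2: the pigeonhole argument.* We claim that if $W\succeq0$ and $\varphi(W)>0$, then some spread set $S$ satisfies
$$\varphi(\Phi_S(W))\ge\theta^{k+1}\varphi(W). \tag{12}$$
For each word $w$, apply Lemma 4.4 to $\hat g_w^\top W\hat g_w$ and the first matrix in (10). This gives an index $l(w)$ with
$$\langle H_{l(w)},\hat g_w^\top W\hat g_w\rangle\ge\theta^{k+1}\varphi(W).$$
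At least $2^k/M\ge r^\ell$ words share the same index. If they used fewer than $r$ letters at every position, there would be at most $(r-1)^\ell$ of them. So they contain a spread set $S$, and averaging over $S$ proves (12).

Apply the claim to a maximizer of $\varphi$ on $\mathcal D$, and use Proposition 4.5 in the trace norm. We obtain $W_1\in\mathcal D$ with
$$\varphi(W_1)\ge\theta^{k+1}\mu,\qquad\|W_1-\overline W\|_1\le s\delta. \tag{13}$$

*Step 3: convex templates ($\kappa=1$).* Here $H_l\succeq0$. For a unit vector $z$, the matrix $\tau(zz^\top)$ is positive semi-definite of trace one. Hence
$$W=zz^\top+\big(I_s-\tau(zz^\top)\big)\otimes I_h/h$$
belongs to $\mathcal D$ and satisfies $W\succeq zz^\top$. It follows that $z^\top H_lz\le\langle H_l,W\rangle\le\mu$, so $\|H_l\|_\infty\le\mu$. Now (13) gives
$$\theta^{k+1}\mu\le\varphi(\overline W)+s\delta\mu\le\varphi(\overline W)+\eta\mu. \tag{14}$$

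*Step 4: arbitrary templates ($\kappa=2$).* The $H_l$ may now have large negative eigenvalues, so closeness in the trace norm is not enough. We go through the rotations a second time.

Let $\Delta$ be the positive part of $\overline W-W_1$. Since $\overline W=I_d/h$ and $W_1\succeq0$, we have
$$W_1\succeq\overline W-\Delta,\qquad\|\Delta\|_\infty\le1/h,\qquad\operatorname{tr}\Delta\le s\delta.$$
In particular $\tau(\Delta)\preceq s\delta I_s$, so $\Phi(\Delta)\preceq s\delta\,\overline W$.

Apply (12) to $W_1$. It gives a spread set $S'$ such that $W_2=\Phi_{S'}(W_1)$ satisfies $\varphi(W_2)\ge\theta^{2(k+1)}\mu$. Proposition 4.5 in the operator norm gives
$$\Phi_{S'}(\Delta)\preceq\Phi(\Delta)+\delta\,\overline W\preceq\eta\,\overline W.$$
Since $\Phi_{S'}$ preserves the order $\preceq$ and fixes $\overline W$, we get $W_2\succeq(1-\eta)\overline W$. Both $W_2$ and $\overline W$ lie in $\mathcal D$, so
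$$W_2=(1-\eta)\overline W+\eta W_3\quad\text{with }W_3\in\mathcal D.$$
As $\eta<1$ by (6), convexity gives
$$\theta^{2(k+1)}\mu\le\varphi(W_2)\le\varphi(\overline W)+\eta\mu. \tag{15}$$

*Step 5: conclusion.* Combine (11) with (14) or (15), and divide by $\mu$:
$$\theta^{\kappa(k+1)}\le\theta^{-(k'+1)}/\gamma+\eta.$$
This inequality no longer involves the templates. By (7), its left side tends to $e^{-\alpha'}$ and its right side tends to $1/\gamma+\eta$. By (6), it is false for all small $\epsilon$. ∎

## 5. Conclusion and future work

For invariants made of positive semi-definite forms, the relaxation costs nothing with two templates. With three, a single step loses at most a factor $3/2$, yet a loop can turn this loss into an infinite cost in templates. With a margin $\epsilon$ the cost is finite, and for convex quadratic templates its worst-case exponent is exactly that of unrolling.

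We have not closed the factor two in the exponent for non-convex templates. It comes from the second pass in Step 4, and we do not know whether indefinite templates can really beat unrolling in the worst case. It would also be interesting to find explicit rotations for Proposition 4.5, and to count templates in the same way for relaxations with polynomial multipliers.

## Appendix

We use the following concentration inequality [Mec19, Th. 5.17]. Let $f:SO(h)^r\to\mathbb R$ be $\Lambda$-Lipschitz for the $\ell_2$-sum of the Hilbert–Schmidt distances. Under the product Haar measure, for every $t>0$,
$$\Pr\big(f\ge\mathbb Ef+t\big)\le\exp\Big(-\frac{(h-2)t^2}{24\Lambda^2}\Big).$$
The net argument below follows the pattern of [HLSW04], with an additional union bound over the spread sets.

*Proof of Proposition 4.5.* Draw the $g_{t,a}$ independently from the Haar measure on $SO(h)$. Fix a spread set $S$, and a position $t$ at which its words have distinct letters. Conditionally on the matrices at the other positions, the products $g_w$, $w\in S$, are two-sided translates of distinct independent Haar matrices $g_{t,w_t}$. They are therefore independent and Haar distributed.

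For $h\ge3$, a matrix commuting with $SO(h)$ is scalar. So the mean of $g^\top Xg$ is $(\operatorname{tr}X)I_h/h$ for every $h\times h$ matrix $X$. Applying this to each block gives $\mathbb E\,\Phi_S(Y)=\Phi(Y)$.

Let $Y$ and $Z$ be symmetric, one of trace norm at most 1 and the other of operator norm at most 1. For $g,g'\in SO(h)$,
$$\big|\langle Z,\hat g^\top Y\hat g\rangle-\langle Z,\hat g'^\top Y\hat g'\rangle\big|\le2\|g-g'\|_\infty\le2\|g-g'\|_{HS}.$$
Thus $\langle Z,\Phi_S(Y)\rangle$ is a $2/\sqrt r$-Lipschitz function of $(g_w)_{w\in S}$. Since $k\le\alpha'/\epsilon$, the choice of $h$ gives
$$\Pr\Big(\langle Z,\Phi_S(Y)-\Phi(Y)\rangle\ge\frac\delta2\Big)\le\exp\Big(-\frac{(h-2)r\delta^2}{384}\Big)\le e^{-(k+6)r}. \tag{16}$$

The space of symmetric $d\times d$ matrices has dimension at most $d^2=r$. By the volume bound, each of the two unit balls contains a $\frac14$-net, for its own norm, with at most $9^r$ points. There are at most $2^{kr}$ spread sets, and two ways of assigning the norms to $Y$ and $Z$. The probability that the event in (16) occurs for some spread set and some pair of net points is therefore at most
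$$2\cdot81^r\cdot2^{kr}\,e^{-(k+6)r}\le2\,(81/e^6)^r<1.$$
Choose the $g_{t,a}$ so that none of these events occurs.

Fix $S$ and one assignment of the norms. Let $\rho$ be the maximum of the bilinear form $\langle Z,\Phi_S(Y)-\Phi(Y)\rangle$ over the two unit balls. Replacing a maximizing pair by nearest net points changes the value by at most $\rho/4+\rho/4$. Hence $\rho\le\delta/2+\rho/2$, that is, $\rho\le\delta$. The trace norm and the operator norm are dual to each other, so the two assignments give the two required inequalities. ∎
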